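# One Coordinate Is Enough: A Universal Strategy for Active Learning of Decision Boundaries

Claude

*Autonomous unpublished manuscript*

**Abstract.** The known optimal strategies for active learning of a nonparametric decision boundary choose whole query points, query them repeatedly, and are tailored to Hölder classes. We study a much weaker learner. It is handed all coordinates but one, sets the last by Bayesian uncertainty sampling, and sees one noisy label.

We prove that this learner is universal. For any countable list of membership query strategies, there is one prior with the following property. If a listed strategy learns the boundary in sup norm at a nonparametric rate, reaching accuracy $\Delta$ with $m$ labels, then uncertainty sampling places only $O(m)$ queries farther than $10\Delta$ from the boundary. This holds in expectation, over an infinite horizon, for adversarial inputs. The position $k$ in the list costs an additive term proportional to $\log k$.

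Under a two-sided noise condition, a variant matches the integrated risk of every listed strategy whose queries are evenly spread, and metric entropy determines the minimax rate. For smooth boundaries, a polynomial-time version adapts in sup norm to local smoothness and local noise.

## 1 Introduction

An active learner decides where labels are observed, in the hope of needing fewer than a passive learner. The reference nonparametric model for this question is the boundary fragment setting of Castro and Nowak (2008). The two classes lie above and below the graph of a function $g:[0,1]^{d-1}\to[0,1]$, and the signal in a label decays like the power $\kappa-1$ of the distance to the graph. If $g$ is $\alpha$-Hölder, it can be located at the rate $n^{-\alpha/(2\alpha(\kappa-1)+d-1)}$, up to logarithms.

Yan, Chaudhuri and Javidi (2016) adapted to $\kappa$ for a given target accuracy. Locatelli, Carpentier and Kpotufe (2018) adapted to both $\alpha$ and $\kappa$ for a given budget. All three strategies run line searches on a grid and interpolate. General disagreement-based methods give slower rates (Wang, 2011).

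These results leave two basic questions open.

First, *how much control does the gain require?* A line search observes the same $d-1$ coordinates many times. In dose finding or sensitivity testing, those coordinates describe a subject who is not chosen and who responds once. Only the dose is controlled.

Second, *what can one adapt to?* The aggregation of Locatelli et al. divides the budget among candidates. It needs nested classes, and candidates that abstain near the boundary. Passive learning has no such restrictions, since all candidates can use the same sample. It also has a general theory in which rates follow from metric entropy or prior mass (Birgé, 1983; Yang and Barron, 1999; Ghosal, Ghosh and van der Vaart, 2000). Active strategies ask for different labels, so these arguments do not carry over.

We answer both questions with one rule: query where the posterior predictive probability is $1/2$. With one controlled coordinate, this rule competes with any countable family of black-box membership query strategies (Theorems 1 and 2). It recovers the guarantee of Locatelli et al. in a locally adaptive form (Theorem 3). It also gives an entropy theory for arbitrary classes of boundaries (Theorems 4 and 5).

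**Ideas from related work.** The rule is uncertainty sampling (Lewis and Gale, 1994), and it resembles the continual reassessment method (O'Quigley, Pepe and Fisher, 1990). On the line it is probabilistic bisection (Horstein, 1963; Burnashev and Zigangirov, 1974). Nowak (2011) analyzed a generalization for finite classes under bounded noise. For a signal that vanishes at the threshold, Frazier, Henderson and Waeber (2019) use repeated queries.

The closest work is on contextual search. Liu, Paes Leme and Schneider (2021) treat classes of finite covering dimension, with exact labels or a constant flip probability. Paes Leme, Podimata and Schneider (2022) treat linear boundaries with corrupted labels. From the latter we take two devices: a query that preserves the total weight, and an update that ignores a window around the query. The first also appears in defensive forecasting (Vovk, Takemura and Shafer, 2005). We mix over windows and over learning rates, the latter as in Koolen and van Erven (2015), to handle a signal that vanishes at an unknown speed.

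The main new step goes in the opposite direction: *every good active strategy yields a good prior*. We run the strategy on synthetic labels generated from a rough guess of the boundary, use its output as the next guess, and repeat. Beimel, Nissim and Stemmer (2013) extract a prior from a private learner by running it on dummy data. Our strategies have no such stability. Instead, we use the freedom in the noise condition to hide the true boundary behind the guess, extending a device from the lower bound of Castro and Nowak.

## 2 Setting

### 2.1 The Active Learning Setting

**Classification.** A point is a pair $(z,t)\in\mathcal Z\times[0,1]$. We call $z$ the *context*. The measurable space $\mathcal Z$ is arbitrary, and equals $[0,1]^{d-1}$ in the classical case. A query at $(z,t)$ returns a fresh label $Y\in\{-1,1\}$ with mean $s(z,t)$. A *boundary* is a measurable function $g:\mathcal Z\to[0,1]$. Random functions are taken to be jointly measurable, and the sup-norm events below are assumed measurable.

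**Membership queries.** Given a budget $m$, a *membership query strategy* sequentially queries at most $m$ points $(Z_i,T_i)$ of its choice and returns a boundary $\hat g_m$. It may be randomized.

**One-coordinate queries.** At round $i$, a *one-coordinate strategy* receives $Z_i$, chooses $T_i$, and observes $Y_i$. Contexts are *arbitrary* if an adversary chooses them knowing the past. They are *random* if they are i.i.d. from a distribution $\mu$.

### 2.2 The Nonparametric Setting

Let $\kappa\ge1$ and $0<c<C\le1$, and put
$$\beta=\kappa-1,\qquad q=2(\kappa-1).$$
We use the convention $0^0=1$.

**Assumption 1 (One-sided noise).** For $t\neq g(z)$, $\ \operatorname{sgn}(t-g(z))\,s(z,t)\ge c|t-g(z)|^\beta$.

**Assumption 2 (Two-sided noise).** Assumption 1 holds, and $|s(z,t)|\le C|t-g(z)|^\beta$ everywhere.

These are the conditions of Locatelli et al. and of Castro and Nowak, respectively. Write $\mathcal S_1(g)\supset\mathcal S_2(g)$ for the corresponding sets of functions $s$. Neither condition requires $s$ to be continuous or monotone.

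We measure performance by the total number of distant queries and, for $\kappa>1$, by an integrated loss:
$$N(\Delta)=\#\{i\ge1:|T_i-g(Z_i)|>\Delta\},\qquad \mathcal L(h,g)=\int|h-g|^q\,d\mu .$$
Under Assumption 2 and the marginal $\mu\otimes\mathrm{Unif}[0,1]$, the classifier defined by $h$ has excess risk of order $\int|h-g|^\kappa d\mu$. Thus $\mathcal L$ is the excess risk, up to constants, when $\kappa=2$. For $\kappa>2$ the excess risk is $O(\mathcal L^{\kappa/q})$.

The letter $A$ denotes a constant that may change between occurrences. It depends only on $\kappa,c,C$ unless we indicate otherwise.

## 3 Main Results

### 3.1 Adaptive Algorithm

A *working model* is a function $b:\mathcal Z\times[0,1]\to[-\frac12,\frac12]$ that is continuous and nondecreasing in $t$, with $b(z,0)\le0\le b(z,1)$. It is a guess for $s$. We never assume that any guess is correct.

> **Algorithm 1: Uncertainty sampling**
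>
> **Input:** a prior $\pi$ on working models. Set $W_0\equiv1$.
>
> **For** $i=1,2,\dots$:
> 1. For each $z$, let $\tau_i(z)$ be the smallest zero of $t\mapsto\int b(z,t)W_{i-1}(b)\,d\pi(b)$.
> 2. Receive $Z_i$, query $T_i=\tau_i(Z_i)$, and observe $Y_i$.
> 3. Set $W_i(b)=W_{i-1}(b)\,(1+b(Z_i,T_i)Y_i)$.
>
> **Output after $n$ rounds:** the pointwise median $\hat g_n$ of $\tau_1,\dots,\tau_n$.

The zero exists by continuity, and $W_i\,d\pi$ is the posterior. At least half of the $\tau_i(z)$ are as far from $g(z)$ as their median is. Hence, for every nondecreasing $\Phi\ge0$,
$$\Phi(|\hat g_n(z)-g(z)|)\le\frac2n\sum_{i\le n}\Phi(|\tau_i(z)-g(z)|).\tag{1}$$

We next describe the strategies we compete with. Both definitions concern a single boundary.

**Definition 1 (Locating a boundary).** A membership query strategy *locates $g$ at rate* $(\Delta_m)$ if $\mathbb P(\|\hat g_m-g\|_\infty\le\Delta_m)\ge\frac12$ for every $m$ and every $s\in\mathcal S_2(g)$. The rate is *regular* if $\Delta_1=1$, $\Delta_m\ge e^{-m}$, and $m^{1-\gamma}\Delta_m^q$ is nondecreasing for some $\gamma\in(0,1]$.

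Regular rates include $\min\{1,L(\log^a(em)/m)^{1/(q+\rho)}\}$ for all $L\ge1$, $a\ge0$ and $\rho>0$.

**Definition 2 (Spread).** For $B\ge1$, a membership query strategy is *$B$-spread at $g$* if
$$\mathbb E\,\#\{i:Z_i\in U\}\le Bm\,\mu(U)$$
for every budget $m$, every measurable $U\subset\mathcal Z$ and every $s\in\mathcal S_2(g)$.

One-coordinate strategies with random contexts are $1$-spread. So are strategies that spend fixed numbers of labels on lines drawn from $\mu$. The definition also allows contexts to be chosen adaptively.

### 3.2 Main Results

We begin with the inequality behind all our upper bounds. Algorithm 1 predicts a fair coin at every query. Consequently, no model with substantial prior mass can predict the labels much better than a fair coin. Put
$$G(b,s)=\frac{b(s-b)}{1-b^2},$$
and write $b_i=b(Z_i,T_i)$ and $s_i=s(Z_i,T_i)$.

**Proposition 1.** *Run Algorithm 1 with any $s$ and arbitrary contexts. Fix a distribution $\Gamma$ on working models, and let $X_n=\sum_{i\le n}\int G(b_i,s_i)\,d\Gamma(b)$. Then $\mathbb EX_n\le\mathrm{KL}(\Gamma\|\pi)$. Moreover, with probability at least $1-\delta$,*
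$$\sup_nX_n\le\mathrm{KL}(\Gamma\|\pi)+\log(1/\delta).$$

Our first main result holds under one-sided noise.

**Theorem 1 (Universality).** *Let $\mathcal A_1,\mathcal A_2,\dots$ be membership query strategies. There is a prior $\pi$, depending only on this list, for which the following holds for all $g,\kappa,c,C$.*

*Suppose that some $\mathcal A_k$ locates $g$ at a regular rate $(\Delta_m)$. Then, for every $s\in\mathcal S_1(g)$, arbitrary contexts, and every power of two $m$, Algorithm 1 satisfies*
$$\mathbb E\,N(10\Delta_m)\le A\left(m+\Delta_m^{-q}\log k\right),$$
*where $A$ depends only on $\kappa,c,C,\gamma$.*

For fixed $k$, the second term is of lower order, since $\Delta_m^{-q}\le m^{1-\gamma}$. With random contexts, (1) gives
$$\mathbb E\,\mu(|\hat g_n-g|>\Delta)\le 2\,\mathbb EN(\Delta)/n.\tag{2}$$
So $O(m)$ labels give accuracy $10\Delta_m$ on an expected $99\%$ of the contexts, whatever $\mu$ is. The listed strategies need not be related to each other, and none of them ever sees a real label.

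Under two-sided noise, the comparison can be made in the same loss.

**Theorem 2 (Matching the risk).** *Let $\mathcal A_1,\mathcal A_2,\dots$ be membership query strategies. There is a one-coordinate strategy (Algorithm 2), depending only on this list, for which the following holds for all $g,\mu,c,C$ and $\kappa>1$.*

*Suppose that $\mathcal A_k$ is $B$-spread at $g$. Suppose also that its expected loss $\mathcal L$ with budget $m$ is at most $R(m)$ on $\mathcal S_2(g)$, where $mR(m)$ is nondecreasing. Then, for random contexts, every $s\in\mathcal S_2(g)$ and every $n\ge2$,*
$$\mathbb E\,\mathcal L(\hat g_n,g)\le A\left(R(n)+\frac{\log k+\log\log(8n)}{n}\right),$$
*where $A$ depends only on $\kappa,c,C,B$.*

For smooth boundaries, one coordinate also suffices in sup norm. Let $\mathcal Z=[0,1]^{d-1}$ with $d\ge2$, and fix a degree $\ell\ge1$. For a dyadic cube $U$, let $E(U)$ be the uniform distance on $U$ from $g$ to the polynomials of degree at most $\ell$. The *pieces* of $U$ are its largest dyadic subcubes of relative side at most $1/(4(d-1)\ell^2)$.

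**Theorem 3 (Local adaptivity).** *There is a constant $A_0=A_0(d,\ell)$ with the following property. Let $n\ge4$ and $0<\delta<1$. Assume random contexts, and assume only that $(t-g(z))s(z,t)\ge0$ everywhere.*

*For a dyadic cube $U$ of side at least $1/n$ and $\Delta\ge n^{-\ell-1}$, call $(U,\Delta)$ resolved if, for some $\phi\in(0,1]$:*

1. *$E(U)\le\Delta$;*
2. *$|s(z,t)|\ge\phi$ whenever $z\in U$ and $|t-g(z)|\ge\Delta$;*
3. *$n\mu(U')\phi^2\ge A_0\log n\,\log(n/\delta)$ for every piece $U'$ of $U$.*

*Algorithm 3, with input $(n,\delta,\ell)$, uses at most $n$ one-coordinate queries. With probability at least $1-\delta$, its output satisfies*
$$\sup_U|\hat g_n-g|\le771\,\Delta\quad\text{for all resolved pairs }(U,\Delta).$$
*For fixed $d$ and $\ell$, it uses a number of arithmetic operations polynomial in $n$.*

**Example 1 (Hölder boundaries).** Let $g$ be $\alpha$-Hölder with constant $\lambda\ge1$ and $\alpha\le\ell+1$. Let Assumption 1 hold, and let $\mu$ have a density bounded below. On cubes of side $r$, take $\Delta=\lambda r^\alpha$ and $\phi=c\Delta^\beta$. For large $n$, the smallest dyadic $r$ that guarantees condition 3 gives
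$$\|\hat g_n-g\|_\infty\lesssim\lambda^{\frac{d-1}{\alpha q+d-1}}\left(\frac{\log n\,\log(n/\delta)}{n}\right)^{\frac{\alpha}{\alpha q+d-1}}.$$
Locatelli et al. obtain this bound with $\log^3(n/\delta)$, using membership queries and knowledge of $\lambda$. We need an upper bound on $\alpha$ instead. Theorem 3 also allows $\alpha$, $\lambda$ and $\kappa$ to vary along the boundary.

We now consider an arbitrary nonempty class $\mathcal G$ of boundaries. Let $H_\infty(\epsilon)$ be the logarithm of its $\epsilon$-covering number in sup norm. Let $H(\epsilon)$ be the analogous quantity for covers by sets $\{g:\mathcal L(h,g)\le\epsilon\}$. Put
$$V_n=\inf_{\epsilon>0}\{n\epsilon+H(\epsilon)\}.$$

**Theorem 4 (Rates from entropy).** *Assume random contexts.*

*(a) Suppose that $H_\infty(\epsilon)\le L\epsilon^{-\rho}$ for all $\epsilon>0$, with $\rho>0$. There is a prior, depending only on $\mathcal G$, such that Algorithm 1 satisfies*
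$$\mathbb E\int|\hat g_n-g|^p\,d\mu\le A\,n^{-p/(q+\rho)}$$
*for all $g\in\mathcal G$, $s\in\mathcal S_1(g)$, $\mu$ and $0<p<q+\rho$. Here $A$ also depends on $L,\rho,p$.*

*(b) Let $\kappa>1$. For every $\mathcal G$ and $\mu$, there is a prior such that Algorithm 1 satisfies*
$$\mathbb E\,\mathcal L(\hat g_n,g)\le A\,\frac{V_n+\log\log(8n)}{n}$$
*for all $g\in\mathcal G$, $s\in\mathcal S_2(g)$ and $n\ge2$.*

The following lower bounds show that these rates are tight. Worst cases are over $g\in\mathcal G$ and $s\in\mathcal S_2(g)$.

**Theorem 5 (Lower bounds).**

*(a) In Theorem 4(a), suppose also that for all small $\epsilon$, the class contains at least $\exp(\epsilon^{-\rho}/L)$ functions that are $\epsilon$-separated in $L^1(\mu)$. Then every membership query strategy has worst-case expected $L^1(\mu)$ error $\Omega(n^{-1/(q+\rho)})$.*

*(b) Let $\kappa>1$ and let $\mathcal G$ be arbitrary. Suppose that a strategy is $B$-spread at every $g\in\mathcal G$ and has worst-case expected loss $R(m)$. Then*
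$$V_n\le A\Big(1+\sum_{m\le n}R(m)\Big),$$
*where $A$ also depends on $B$.*

*(c) If $\kappa>1$ and $H(\epsilon^q)\asymp\epsilon^{-\rho}$ as $\epsilon\to0$, with $\rho>0$, then the minimax expected loss is of exact order $n^{-q/(q+\rho)}$. This holds both for one-coordinate strategies and for $B$-spread membership query strategies.*

**Example 2 (Convex boundaries).** Let $\mathcal G$ be the class of all convex functions $[0,1]^{d-1}\to[0,1]$, with $\mu$ uniform and $\kappa=2$. Its sup-norm entropy is infinite at small scales. Its $L^2$ entropy is of order $\epsilon^{-(d-1)/2}$ (Guntuboyina and Sen, 2013). By Theorem 5(c), the minimax excess risk with one controlled coordinate is of order $n^{-4/(d+3)}$.

## 4 Analysis

### 4.1 From Priors to Strategies

We use two ways of turning a prior $\Pi$ on boundaries into a prior on working models. A *random index* is an integer $j\ge1$ drawn with probability $1/(j(j+1))$. The ingredients of each prior are drawn independently.

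The first family of models makes no prediction near its own boundary:
$$b_{h,j,l}(z,t)=2^{-l}\,\psi\big(2^j(t-h(z))\big),\qquad \psi(v)=\operatorname{sgn}(v)\min\{1,(|v|-1)_+\}.$$
This matters under Assumption 1, where the signal between $h$ and $g$ may be strong.

**Proposition 2.** *Run Algorithm 1 with the models $b_{h,j,l}$, where $h\sim\Pi$ and $j,l$ are random indices. Let $K(\Delta)=-\log\Pi(\|h-g\|_\infty\le\Delta)$. For $s\in\mathcal S_1(g)$, arbitrary contexts and $0<\Delta\le1/10$,*
$$\mathbb EN(10\Delta)\le8c^{-2}\Delta^{-q}\big(K(\Delta)+A\log\log(1/\Delta)\big).$$

The second family consists of power laws. For $\theta=(a,\beta')$, put
$$\sigma_{\theta,h}(z,t)=a\operatorname{sgn}(t-h(z))\,|t-h(z)|^{\beta'}.$$
Let $\nu$ be the law under which $a$ is uniform on $(0,1)$ and $\beta'$ is an independent standard exponential variable.

**Proposition 3.** *Run Algorithm 1 with the models $\frac12\sigma_{\theta,h}$, where $h\sim\Pi$ and $\theta\sim\nu$. Assume $\kappa>1$, $s\in\mathcal S_2(g)$ and random contexts. For every $n\ge2$ and every distribution $\Gamma$ on boundaries,*
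$$\mathbb E\,\mathcal L(\hat g_n,g)\le A\left(\int\mathcal L(h,g)\,d\Gamma(h)+\frac{\mathrm{KL}(\Gamma\|\Pi)+\log\log(8n)}{n}\right).$$

### 4.2 From Strategies to Priors

A *run* of a strategy consists of its internal randomness, queries, labels and output. The next result says that a run on synthetic labels is close to a run on some legitimate instance with boundary $g$. The bound does not depend on the heights $T_i$ that the strategy chooses.

**Proposition 4.** *There are decreasing sets $\Theta_2\supset\Theta_3\supset\cdots$, depending only on $\kappa,c,C$, with $\nu(\Theta_m)\ge1/(A\log m)$ and the following property. For all $\theta\in\Theta_m$ and all boundaries $g,h$, there is an $s\in\mathcal S_2(g)$, measurable in $\theta$, such that every membership query strategy with budget $m$ satisfies*
$$\mathrm{KL}(\mathbb P\|\mathbb Q)\le A\Big(\mathbb E_{\mathbb P}\sum_i|g(Z_i)-h(Z_i)|^q+1\Big).$$
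*Here $\mathbb P$ and $\mathbb Q$ are the laws of the run under $s$ and under $\sigma_{\theta,h}$. If $\kappa>1$, there is a $\theta^*$, depending only on $\kappa,c,C$, for which the bound holds for all $m\ge1$ without the term $+1$.*

**The prior of Theorem 1.** Draw random indices $k,J$ and $\theta\sim\nu$. Set $h_0\equiv\frac12$. For $j=1,\dots,J$, let $h_j$ be the output of a fresh run of $\mathcal A_k$ with budget $2^j$, on labels with mean $\sigma_{\theta,h_{j-1}}$. Let $\Pi$ be the law of $h_J$, and use it in Proposition 2.

For Theorem 2, the guess that generates the synthetic labels is learned from the data.

> **Algorithm 2: Uncertainty sampling in epochs**
>
> Set $f_0\equiv\frac12$. **For** $j=1,2,\dots$:
> 1. Define $\Pi_j$ as the law of the following boundary. Draw a random index $k$, a uniform $i\in\{1,\dots,j\}$, and $\theta\sim\nu$. Take the output of $\mathcal A_k$ with budget $2^i$, on labels with mean $\sigma_{\theta,f_{j-1}}$.
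> 2. Run Algorithm 1 afresh for $2^j$ real rounds, as in Proposition 3 with $\Pi=\Pi_j$. Call the output $f_j$.
>
> **Output after $n$ rounds:** the last completed $f_j$.

### 4.3 A Locally Adaptive Procedure

Let $J=\lceil(\ell+1)\log_2n\rceil$ and $\mathcal R=\{2^{-1},\dots,2^{-J}\}$. Below, $U$ ranges over the dyadic cubes of side at least $1/n$, and $U'$ over the pieces of $U$.

Let $\mathcal N_U$ be a uniform $2^{-J}$-net on $U$ of the polynomials of degree at most $\ell$ that are bounded by $2$ on $U$. A grid on the rescaled coefficients gives such a net of size $n^{O(1)}$. Write $\bar P$ for a polynomial $P$ clipped to $[0,1]$.

Let $M=n^{O(1)}$ be the number of tuples $(U,U',P,j,l)$ with $P\in\mathcal N_U$ and $1\le j,l\le J$. Put $\Lambda=\log(8M/\delta)$.

> **Algorithm 3: Local uncertainty sampling**
>
> 1. Run Algorithm 1 for $\lfloor n/2\rfloor$ rounds, with the uniform prior on the $M$ models $\mathbf 1_{U'}(z)\,b_{\bar P,j,l}(z,t)$. Call the output $f$.
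> 2. In each remaining round, query $T_i=f(Z_i)+2\zeta_i$, with $\zeta_i$ uniform on $\mathcal R\cup(-\mathcal R)$. If $T_i>1$ or $T_i<0$, record $Y_i=1$ or $Y_i=-1$, respectively, without querying.
> 3. For $P\in\mathcal N_U$, $w\in\mathcal R$ and a piece $U'$, let $I^\pm$ be the set of rounds of step 2 with $Z_i\in U'$ and $w\le\pm(T_i-P(Z_i))\le3w$. *Accept* $(P,w)$ on $U$ if $\pm\sum_{i\in I^\pm}Y_i>\sqrt{2|I^\pm|\Lambda}$ for both signs and all pieces. If some pair is accepted, let $(P_U,w_U)$ be one with smallest $w$.
> 4. To compute $\hat g_n(z)$, start from $\frac12$ and visit the cubes $U\ni z$ from largest to smallest. Whenever $U$ has an accepted pair, project the current value onto $[P_U(z)-6w_U,\,P_U(z)+6w_U]$. Finally, clip to $[0,1]$.

Step 4 is in the spirit of Lepski's method (Lepski and Spokoiny, 1997) and of the aggregation in Locatelli et al.

### 4.4 Remarks on the Procedures

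If $g$ is known outside a rare set of contexts, a membership query strategy can spend its whole budget on that set. A one-coordinate strategy must wait for it. This is why Theorem 1 counts distant queries instead of bounding the sup norm, and why Theorem 2 assumes spread.

The priors of Theorems 1 and 2 are explicit, but we do not claim that their posteriors can be computed efficiently. Theorem 2 is specific to the exponent $q$, because $|t-g(z)|^q$ is the order of the information in one label. We do not prove a version for other losses or for one-sided noise.

## Conclusion

For boundary fragments, priors and active strategies can be converted into each other. A prior that charges a neighborhood of the boundary makes uncertainty sampling accurate, and an accurate strategy generates such a prior. Since priors can be mixed, adaptation needs neither nested classes nor a divided budget. Since uncertainty sampling moves only one coordinate, it needs no line searches.

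## Appendix A: Proofs

We use the following change of measure:
$$\mathbb P(F)\ge\tfrac12\quad\Longrightarrow\quad-\log\mathbb Q(F)\le2\,\mathrm{KL}(\mathbb P\|\mathbb Q)+2.\tag{3}$$
It follows from the data processing bound $\mathrm{KL}(\mathbb P\|\mathbb Q)\ge-\mathbb P(F)\log\mathbb Q(F)-\log2$.

### A.1 Proof of Proposition 1

By the choice of $T_i$,
$$\int W_i\,d\pi=\int W_{i-1}\,d\pi+Y_i\int b_iW_{i-1}\,d\pi=\int W_{i-1}\,d\pi.$$
So $\int W_n\,d\pi=1$. The Donsker–Varadhan inequality then gives $\int\log W_n\,d\Gamma\le\mathrm{KL}(\Gamma\|\pi)$ on every sample path.

For each $b$, the product
$$M_n(b)=\prod_{i\le n}\frac{1-b_iY_i}{1-b_is_i}$$
is a positive martingale with mean one. Since $Y_i^2=1$ and $\log x\ge1-1/x$,
$$\log W_n(b)+\log M_n(b)=\sum_{i\le n}\log\frac{1-b_i^2}{1-b_is_i}\ge\sum_{i\le n}G(b_i,s_i).$$
Integrating over $\Gamma$ and applying Jensen's inequality,
$$X_n\le\mathrm{KL}(\Gamma\|\pi)+\log\int M_n\,d\Gamma.$$
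The last integral is again a positive martingale with mean one. Its logarithm has nonpositive expectation. By Ville's inequality, it stays below $\log(1/\delta)$ for all $n$ with probability at least $1-\delta$. ∎

### A.2 Proof of Proposition 2

We first prove a pointwise bound. Fix $z$, and let $r=2^{-j}$ and $\phi/4<2^{-l}\le\phi/2$. Suppose that $|h(z)-g(z)|\le r/2$, and that $\operatorname{sgn}(t-g(z))s(z,t)\ge\phi$ whenever $|t-g(z)|\ge r/2$. Then, for all $t$,
$$G\big(b_{h,j,l}(z,t),s(z,t)\big)\ge\frac{\phi^2}{8}\,\mathbf 1\{|t-g(z)|\ge5r/2\}.\tag{4}$$

To see this, write $b=b_{h,j,l}(z,t)$. If $b\ne0$, then $|t-h(z)|>r$. So $t-g(z)$ has the sign of $b$ and modulus greater than $r/2$. Therefore
$$G\ge|b|(\phi-|b|)\ge|b|\phi/2,$$
which also holds when $b=0$. If $|t-g(z)|\ge5r/2$, then $|t-h(z)|\ge2r$ and $|b|=2^{-l}>\phi/4$. This proves (4).

Now take the dyadic $r\in[2\Delta,4\Delta)$ and $\phi=c\Delta^\beta$. Let $\Gamma$ be the prior conditioned on the corresponding $j,l$ and on $\|h-g\|_\infty\le\Delta$. Since $j,l\le A\log(1/\Delta)$,
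$$\mathrm{KL}(\Gamma\|\pi)\le K(\Delta)+A\log\log(1/\Delta).$$
As $5r/2<10\Delta$, Proposition 1 and (4) give the claimed bound for the first $n$ rounds. Let $n\to\infty$. ∎

### A.3 Proof of Proposition 3

Put $a_0=c(2/3)^\beta$, and consider $\theta$ in the box $[a_0/2,a_0]\times[\beta,\beta+1/\log n]$. This box has $\nu$-mass at least $1/(A\log n)$.

Fix $(z,t)$. Write $u=t-g(z)$, $v=t-h(z)$, $w=|u-v|$ and $b=\frac12\sigma_{\theta,h}(z,t)$. We claim that
$$G(b,s(z,t))\ge A^{-1}|u|^q-A(w^q+1/n).\tag{5}$$

*Case 1: $|u|\ge2\max(w,n^{-1/q})$.* Then $u$ and $v$ have the same sign, and $|u|/2\le|v|\le3|u|/2$. Also $|v|\ge n^{-1/q}$, so $e^{-1/q}\le|v|^{\beta'-\beta}\le1$. It follows that
$$A^{-1}|u|^\beta\le|b|\le\tfrac c2|u|^\beta\le|s|/2 .$$
Since $b$ and $s$ have the same sign, $G\ge|b||s|/2\ge A^{-1}|u|^q$.

*Case 2: otherwise.* Then $|u|,|v|\le3\max(w,n^{-1/q})$. We have $|b|\le|v|^\beta$ and $|s|\le|u|^\beta$. So both $|G|$ and $|u|^q$ are at most $A(w^q+1/n)$.

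This proves (5). Apply Proposition 1 to the product of $\Gamma$ with $\nu$ conditioned on the box. Since $Z_i$ is independent of $\tau_i$, we obtain
$$\sum_{i\le n}\mathbb E\,\mathcal L(\tau_i,g)\le A\Big(n\int\mathcal L(h,g)\,d\Gamma+\mathrm{KL}(\Gamma\|\Pi)+\log\log(8n)\Big).$$
Conclude by (1) with $\Phi(x)=x^q$. ∎

### A.4 Proof of Proposition 4

Let $\xi=(C/c)^{1/4}>1$, and restrict $a$ to $[c\xi^2,c\xi^3]$. Then $\sigma=\sigma_{\theta,h}$ satisfies $|\sigma|\le1/\xi<1$. The divergence between labels with means $s$ and $\sigma$ is at most their $\chi^2$ divergence, which is
$$\frac{(s-\sigma)^2}{1-\sigma^2}\le A(s-\sigma)^2.$$
By the chain rule, it suffices to find $s\in\mathcal S_2(g)$ such that, everywhere,
$$(s-\sigma)^2\le A\big(|g(z)-h(z)|^q+1/m\big).\tag{6}$$

If $\beta=0$, any $s\in\mathcal S_2(g)$ works, and we take $\Theta_m=[c\xi^2,c\xi^3]\times(0,1]$.

If $\beta>0$, take
$$\Theta_m=[c\xi^2,c\xi^3]\times\Big[\beta,\ \beta+\frac{q\log\xi}{\log m}\Big].$$
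These sets decrease and have the required mass. Use the notation $u,v,w$ of A.3. Define $s(z,t)$ as the point closest to $\sigma(z,t)$ in the interval $\operatorname{sgn}(u)\,[c|u|^\beta,C|u|^\beta]$. Then $s\in\mathcal S_2(g)$.

Choose a constant $D\ge2$ such that $(1\pm1/D)^\beta\in[1/\xi,\xi]$.

*Case 1: $|v|>\max(Dw,m^{-1/q})$.* Then $u$ and $v$ have the same sign, $|v/u|^\beta\in[1/\xi,\xi]$, and $|v|^{\beta'-\beta}\in[1/\xi,1]$. Hence
$$|\sigma|/|u|^\beta\in[a\xi^{-2},a\xi]\subset[c,C],$$
and so $s=\sigma$.

*Case 2: otherwise.* Then $|u|,|v|\le A(w+m^{-1/q})$. Since $|s-\sigma|\le|u|^\beta+|v|^\beta$, (6) follows.

For $\theta^*=(c\xi^2,\beta)$, the factor $|v|^{\beta'-\beta}$ is absent. The same argument then works with $m^{-1/q}$ replaced by $0$, which removes the term $1/m$ from (6). ∎

### A.5 Proof of Theorem 1

If $\Delta_m>1/10$, then $N(10\Delta_m)=0$. Otherwise $m=2^J$ with $J\ge1$. Put $x_j=2^j\Delta_{2^j}^q$. Regularity gives
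$$1\le2^{j\gamma}\le x_j\le2^{(j-J)\gamma}x_J\qquad(0\le j\le J).\tag{7}$$

In the construction of Section 4.2, condition on the indices $k,J$ and on some $\theta\in\Theta_m$. Let $F_j=\{\|h_j-g\|_\infty\le\Delta_{2^j}\}$. The event $F_0$ always holds, because $\Delta_1=1$.

Fix $1\le j\le J$, and fix $h_0,\dots,h_{j-1}$ such that $F_{j-1}$ holds. Since $\theta\in\Theta_{2^j}$, Proposition 4 applies with $h=h_{j-1}$. It provides an instance in $\mathcal S_2(g)$ whose run has divergence at most $A(2x_{j-1}+1)$ from the synthetic run.

On that instance, $\mathcal A_k$ has error at most $\Delta_{2^j}$ with probability at least $\frac12$. By (3) and (7), the conditional probability of $F_j$ in the synthetic run is therefore at least $e^{-Ax_{j-1}}$.

Multiply these probabilities, and account for the choice of $k,J,\theta$. This gives
$$K(\Delta_m)\le\log\big(k(k+1)\big)+\log\big(J(J+1)\big)+\log(AJ)+A\sum_{j<J}x_j .$$
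By (7), the right side is at most $2\log k+Ax_J$.

We also have $\log\log(1/\Delta_m)\le Ax_J$. For $q>0$ this follows from $\Delta_m^q\ge1/m$ and $x_J\ge m^\gamma$. For $q=0$ it follows from $\Delta_m\ge e^{-m}$ and $x_J=m$.

Proposition 2 now yields
$$\mathbb EN(10\Delta_m)\le A\Delta_m^{-q}(\log k+x_J)=A\big(m+\Delta_m^{-q}\log k\big).\qquad∎$$

### A.6 Proof of Theorem 2

Let $J$ be the last completed epoch, so that $n/4<2^J\le n$. Let $j_0\ge1$ be an integer chosen below. Consider an epoch $j$ with $j_0<j\le J$, put $m=2^{j-j_0}$, and condition on the earlier epochs.

Define $\Gamma$ by modifying the construction of $\Pi_j$ in three ways:

- Fix the index $k$, and fix $i=j-j_0$.
- Draw $\theta$ from $\nu$ conditioned on $\Theta_m$.
- Generate labels from the instance in $\mathcal S_2(g)$ that Proposition 4 associates with $\theta$ and $h=f_{j-1}$.

The guarantee for $\mathcal A_k$ gives $\int\mathcal L(h,g)\,d\Gamma\le R(m)$. By the chain rule, data processing, Proposition 4 and the spread condition,
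$$\mathrm{KL}(\Gamma\|\Pi_j)\le A\log(2kj)+ABm\,\mathcal L(f_{j-1},g).$$

Apply Proposition 3 with $2^j$ rounds and take expectations. With $D_j=2^j\,\mathbb E\mathcal L(f_j,g)$, we get
$$D_j\le A_1\Big(2^{j_0}\,mR(m)+\log(2kj)+B2^{-j_0}D_{j-1}\Big),$$
where $A_1$ depends only on $\kappa,c,C$. Choose the smallest $j_0\ge1$ such that $A_1B2^{-j_0}\le\frac12$.

Since $mR(m)\le nR(n)$,
$$D_j\le A\big(nR(n)+\log(2kJ)\big)+\tfrac12D_{j-1}.$$
For $j\le j_0$ we have $D_j\le2^{j_0}$, because $\mathcal L\le1$. By induction, $D_J\le A(nR(n)+\log(2kJ))$. Divide by $2^J>n/4$. ∎

### A.7 Proof of Theorem 3

Extend $s$ by $1$ for $t>1$ and by $-1$ for $t<0$. This preserves the sign condition and condition 2. Up to constants depending on $d$ and $\ell$, we have $J\lesssim\log n$ and $\Lambda\lesssim\log(n/\delta)$. We may therefore choose $A_0$ so that condition 3 implies
$$n\mu(U')\phi^2\ge500\,J\Lambda.\tag{8}$$

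**Step 1: a good event.** Each of the following statements fails with probability at most $\delta/4$, by a union bound over at most $M$ cases.

(i) Every model of step 1 satisfies $\sum_iG(b_i,s_i)\le2\Lambda$. This is Proposition 1 for point masses.

(ii) For every piece $U'$ and every $r\in\mathcal R$, the rounds of step 1 satisfy $\sum_ip_i\le2\sum_i\chi_i+2\Lambda$, where
$$\chi_i=\mathbf 1\{Z_i\in U',\ |T_i-g(Z_i)|\ge5r/2\},\qquad p_i=\mu\big(z\in U':|\tau_i(z)-g(z)|\ge5r/2\big).$$
Indeed, the conditional expectation of $e^{-\chi_i}$ given the past is at most $e^{-p_i/2}$. So $\exp\sum_i(p_i/2-\chi_i)$ is a supermartingale.

(iii) Every index set $I=I^\pm$ satisfies $|\sum_{i\in I}(Y_i-s_i)|\le\sqrt{2|I|\Lambda}$. This is Hoeffding's inequality, conditionally on step 1 and on the query points of step 2.

(iv) Every index set whose expected size given step 1 is at least $8\Lambda$ has at least half that size. This is Chernoff's bound.

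Assume from now on that all four statements hold.

**Step 2: accepted pairs are accurate.** We show that if $(P,w)$ is accepted on any cube $U$, then
$$\sup_U|P-g|\le3E(U)+6w.\tag{9}$$

By (iii), each piece has a round $i\in I^+$ with $s_i>0$. For this round, $g(Z_i)\le T_i\le P(Z_i)+3w$. In the same way, each piece contains a point where $g\ge P-3w$.

Let $P^*$ attain $E(U)$, and put $D=\sup_U|P^*-P|$. By Markov's inequality for polynomials, each partial derivative of $P^*-P$ is bounded on $U$ by $2\ell^2D$ divided by the side of $U$. So $P^*-P$ varies by at most $D/2$ on each piece.

Hence there is a piece on which $P^*-P\ge D/2$ throughout, or $P^*-P\le-D/2$ throughout. Evaluating at the appropriate one of the two points above gives $D/2\le E(U)+3w$. This proves (9).

**Step 3: resolved cubes accept a narrow pair.** Let $(U,\Delta)$ be resolved. We may assume $\Delta\le1/128$, since otherwise the theorem's bound is trivial.

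Choose $P\in\mathcal N_U$ with $\sup_U|P-g|\le2\Delta$. Choose the dyadic $r=2^{-j}\in[4\Delta,8\Delta)$, and put $w=8r$. Both $r$ and $w$ lie in $\mathcal R$. Choose $l$ with $\phi/4<2^{-l}\le\phi/2$. By (8), $l\le J$.

Fix a piece $U'$. Inequality (4) applies to $\bar P$ on $U'$, and the model $\mathbf 1_{U'}b_{\bar P,j,l}$ has $G=0$ elsewhere. So (i) gives $\sum_i\chi_i\le16\Lambda/\phi^2$. By (ii), (1) and (8),
$$\mu\big(z\in U':|f(z)-g(z)|\ge5r/2\big)\le\frac{68\,\Lambda}{\lfloor n/2\rfloor\phi^2}\le\frac{\mu(U')}2 .$$

On the rest of $U'$ we have $|f-P|\le3r\le w$. A round of step 2 with such a context and with $\zeta_i=\pm w$ belongs to $I^\pm$. Hence $I^\pm$ has expected size at least $n\mu(U')/(8J)$. By (iv) and (8), $|I^\pm|>8\Lambda/\phi^2$.

Every $i\in I^\pm$ satisfies $\pm(T_i-g(Z_i))\ge w-r/2\ge\Delta$, so $\pm s_i\ge\phi$. By (iii),
$$\pm\sum_{i\in I^\pm}Y_i\ge\phi|I^\pm|-\sqrt{2|I^\pm|\Lambda}>\sqrt{2|I^\pm|\Lambda}.$$
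Thus $(P,w)$ is accepted, and $w_U\le64\Delta$.

**Step 4: the projections.** Let $z\in U$. By (9), the error just after the projection for $U$ is at most $3\Delta+12w_U\le771\Delta$.

Every later cube $\tilde U$ is contained in $U$, so $E(\tilde U)\le\Delta$. By (9), its interval, if it has one, is within $3\Delta$ of $g(z)$. After projection onto an interval, the error is at most the larger of the previous error and the distance from $g(z)$ to that interval. So the bound $771\Delta$ persists, including after the final clipping.

For the running time, there are $n^{O(1)}$ models and index sets. For each $z$, the function whose zero defines $\tau_i(z)$ is piecewise linear with $n^{O(1)}$ breakpoints. ∎

### A.8 Proof of Theorem 4

For each $j\ge0$, take the uniform distribution on a minimal cover of $\mathcal G$ at level $2^{-j}$. Use the sup norm in (a) and $\mathcal L$ in (b). If no finite cover exists, take any distribution. Let $\Pi$ be their mixture with weights $1/((j+1)(j+2))$.

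(a) We have $K(\Delta)\le A\Delta^{-\rho}$ for $\Delta\le1$. By Proposition 2 and (2),
$$\mathbb E\,\mu(|\hat g_n-g|>\Delta)\le\min\{1,\ A\Delta^{-q-\rho}/n\}.$$
Integrate against $p\Delta^{p-1}d\Delta$ on $(0,1]$.

(b) Given $\epsilon\le1$, put $\epsilon'=\max(\epsilon,1/n)$ and choose $j$ with $\epsilon'\le2^{-j}<2\epsilon'$. Apply Proposition 3 with $\Gamma$ the point mass at an element of the $j$-th cover within loss $2^{-j}$ of $g$. Then $\mathrm{KL}(\Gamma\|\Pi)\le H(\epsilon)+A\log\log(8n)$. Minimize over $\epsilon$. Values $\epsilon>1$ are irrelevant, since $H(1)=0$. ∎

### A.9 Proof of Theorem 5

Let $S\subset\mathcal G$ be finite. Suppose there are laws $\mathbb P_g$ and disjoint events $F_g$, for $g\in S$, such that $\mathbb P_g(F_g)\ge\frac12$ and $\mathrm{KL}(\mathbb P_g\|\mathbb Q)\le K^*$ for a common $\mathbb Q$. Since $\sum_g\mathbb Q(F_g)\le1$, inequality (3) gives
$$\log|S|\le2K^*+2.\tag{10}$$

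**(a)** Choose $L'$ with $L(L')^{-\rho}\le1/(2L)$. By the pigeonhole principle, some sup-norm ball of radius $L'\epsilon$, centered at a boundary $h$, contains at least $\exp(\epsilon^{-\rho}/(2L))$ of the separated functions.

Suppose that the worst-case expected error is below $\epsilon/4$. Then the disjoint events $F_g=\{\|\hat g_n-g\|_{L^1(\mu)}<\epsilon/2\}$ have probability at least $\frac12$ on the corresponding instances. Proposition 4, with one fixed $\theta\in\Theta_n$, and (10) give
$$\epsilon^{-\rho}/(2L)\le A\big(n(L'\epsilon)^q+1\big).$$
For large $n$, this fails when $\epsilon$ is a small enough constant multiple of $n^{-1/(q+\rho)}$.

**(b)** Let $\epsilon_j=2^{-j}$. Let $S_j$ be a maximal subset of $\mathcal G$ with pairwise losses greater than $\epsilon_j$. Then $S_j$ is a cover at level $\epsilon_j$, and $|S_0|=1$. Let $m_j$ be the first $m\ge1$ with $R(m)<2^{-q-3}\epsilon_j$, or $\infty$ if there is none. The sequence $(m_j)$ is nondecreasing.

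Suppose that $j\ge1$ and $m_j<\infty$. Fix $h\in S_{j-1}$ and a finite set $S\subset\{g\in S_j:\mathcal L(g,h)\le2\epsilon_j\}$. Consider budget $m_j$ and the events
$$F_g=\{\mathcal L(\hat g_{m_j},g)<2^{-q-1}\epsilon_j\},\qquad g\in S.$$
They are disjoint, because $\mathcal L(g,g')\le2^q(\mathcal L(f,g)+\mathcal L(f,g'))$ for every $f$. By Markov's inequality, $F_g$ has probability at least $\frac34$ on every instance in $\mathcal S_2(g)$.

Proposition 4 with $\theta^*$, together with the spread condition, allows $K^*=ABm_j\epsilon_j$. If $|S|\ge2$, some $F_g$ has $\mathbb Q$-probability at most $\frac12$. Pinsker's inequality then gives $K^*\ge\frac18$. So in all cases (10) yields $\log|S|\le18K^*$.

Every element of $S_j$ is within loss $2\epsilon_j$ of some $h\in S_{j-1}$. Therefore
$$\log|S_j|\le\log|S_{j-1}|+Am_j\epsilon_j.$$

Let $J$ be the largest $j\le\lceil\log_2n\rceil$ with $m_j\le n$, or $0$ if there is none. Put $\Sigma=\sum_{m\le n}R(m)$. Since $m<m_j$ implies $\epsilon_j\le2^{q+3}R(m)$,
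$$\sum_{j=1}^Jm_j\epsilon_j\le1+\sum_{m\le n}\sum_{j\ge1}\epsilon_j\,\mathbf 1\{\epsilon_j\le2^{q+3}R(m)\}\le1+2^{q+4}\Sigma.$$
Thus $H(\epsilon_J)\le A(1+\Sigma)$.

It remains to bound $n\epsilon_J$. If $J=\lceil\log_2n\rceil$, then $n\epsilon_J\le1$. Otherwise $m_{J+1}>n$, so $R(m)\ge2^{-q-4}\epsilon_J$ for all $m\le n$, and $n\epsilon_J\le2^{q+4}\Sigma$. In both cases
$$V_n\le n\epsilon_J+H(\epsilon_J)\le A(1+\Sigma).$$

**(c)** Here constants may depend on $\mathcal G$, $\mu$ and $B$. Put $\gamma=\rho/(q+\rho)$, so that $V_n\asymp n^\gamma$. Let $R^*(m)$ be the minimax expected loss over $B$-spread strategies. It is nonincreasing, since a strategy may leave labels unused.

One-coordinate strategies are $1$-spread. By Theorem 4(b), both minimax losses are therefore at most $Am^{\gamma-1}$.

For the lower bound, apply (b) at horizon $Dn$, for an integer $D\ge1$, to a strategy that is nearly minimax at each budget. This gives
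$$A^{-1}(Dn)^\gamma\le1+\sum_{m\le Dn}R^*(m)\le An^\gamma+Dn\,R^*(n),$$
with constants independent of $D$. Taking $D$ to be a large enough constant yields $R^*(n)\gtrsim n^{\gamma-1}=n^{-q/(q+\rho)}$. ∎
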